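# THE CENSORED QUANTILE REGRESSION PROCESS IN NEARLY LINEAR TIME

Claude

*Autonomous unpublished manuscript*

The Peng–Huang estimator of a censored quantile regression process is defined by a chain of non-smooth convex programs, one for each of $m$ quantile levels. Level-by-level algorithms, smoothed or not, process every observation at every level. With $n$ observations, $p$ covariates and $m\asymp\sqrt n$, they need at least order $n^{3/2}p$ operations. We remove the factor $m$, without smoothing. We assume a global linear quantile model, well-conditioned sub-Gaussian covariates, upper and lower density bounds, a fine grid, and no censoring below the first level. If $n\gtrsim p\log^2n$, then with high probability our algorithm uses $O(np\log^{5/2}n)$ operations, $O(\log n)$ passes over the data and polylogarithmic parallel depth. At every level its output is within $O(p\log^{3/2}(n)/n)$ of the exact estimator, which is about the square of the statistical error. The same holds for each Rademacher bootstrap replicate. An analogous result holds for the $\ell_1$-penalized process under sparsity $s$, provided $n\gtrsim s\log(np)\log n$. In the unpenalized case the running time is optimal up to logarithms. For arbitrary bounded data, in contrast, the exponent $3/2$ cannot be improved unless the orthogonal vectors hypothesis fails.

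## 1. Introduction

In survival studies, the response is often known only to exceed a follow-up time. Censored quantile regression (CQR) describes how covariates act on different parts of the distribution of such a response. When censoring is independent of the response given the covariates, the standard estimators are those of Portnoy [14] and Peng and Huang [13]. Huang [11] gave a grid-free version of the latter, and Zheng, Peng and He [21] added an $\ell_1$-penalty. These methods need no model for the censoring time. In exchange, they are recursive: the program at one level involves the solutions at all lower levels.

He, Pan, Tan and Zhou [10] asked how to scale this procedure to large data. They smoothed the estimating equations so that each level can be solved by a gradient method. On one genomic data set, this reduced the running time from more than 170 hours to two minutes. Their algorithm still visits the levels in order and evaluates a full gradient at each. Since their theory uses $m\gtrsim\sqrt n$ levels, it needs at least order $n^{3/2}p$ operations and $\sqrt n$ sequential stages. Every bootstrap replicate repeats this cost.

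Other accelerations keep the factor $m$ or change the problem. For uncensored data, preprocessing [15, 5] shrinks each linear program but computes all residuals at each level. Random sampling [20] treats one level at a time. Projection across levels [17] reduces $m$ when the coefficient curve is smooth, and yields a different estimator. Online methods for CQR [6, 12] save storage by updating estimates at each grid level as batches arrive. To our knowledge, no nearly linear time guarantee has been published for the whole process in growing dimension, even without censoring.

In this paper, we give such a guarantee for the unsmoothed estimator. Under the model of Section 2 and the design, density and grid conditions of Section 3.1, the whole process costs as much as reading the data, up to logarithms. The computational error is of second order. This holds for $n\gtrsim p\log^2n$ (Theorem 3.1), and with an $\ell_1$-penalty for $n\gtrsim s\log(np)\log n$, where $s$ is a known bound on the sparsity (Theorem 4.1). For fixed $p$, the exact estimator can also be found in nearly linear time (Theorem 3.2).

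Two lower bounds complement these results. Under the model, order $np/\log n$ entries must be read to match the accuracy of the unpenalized output (Theorem 5.1). Without distributional assumptions, and on a grid with $m=\sqrt n$, the cost $n^{3/2}$ is essentially unavoidable under the orthogonal vectors hypothesis (Theorem 5.2).

The algorithm rests on three facts.

1. The discontinuous estimating function behaves like a smooth, strongly monotone map down to distances of about $p/n$. A constant step size therefore gives geometric convergence to within that distance of the exact solution.
2. All levels can be updated at once. The iteration keeps the iterates nearly Lipschitz in the quantile level.
3. Along such a curve, all $m$ estimating functions can be evaluated together. An observation takes part in only $O(\log^{3/2}n)$ inner products on average.

Several ingredients have precedents. Shen et al. [16] proved geometric convergence of subgradient methods to statistical accuracy for robust regression. Agarwal, Negahban and Wainwright [1] obtained optimization error below the statistical error for smooth losses. The simultaneous update is a damped Picard iteration, analyzed in the usual exponentially weighted norm. The evaluation scheme applies the pooling idea of Portnoy and Koenker [15] at all scales, in the manner of a tree code [2]. Decreasing thresholds [19] and geometrically decreasing steps [8] are established devices.

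Section 2 presents the estimator and the algorithm. Sections 3 and 4 give the upper bounds, and Section 5 the lower bounds. Proofs are in the appendices. The results are theoretical, and we report no experiments.

NOTATION. We write $\|\cdot\|$ for the Euclidean norm, $\|v\|_0$ for the number of nonzero coordinates of $v$, and $v_T$ for its restriction to an index set $T$. The symbols $\lesssim$ and $O(\cdot)$ hide constants free of $(n,p,s,m)$. Operations are arithmetic operations and comparisons. Depth is the length of the longest chain of dependent operations.

## 2. Censored Quantile Regression

Let $x\in\mathbb R^p$ have first coordinate one, and let the response $z$ have a continuous conditional distribution given $x$. For a fixed interval $[\tau_L,\tau_U]\subset(0,1)$, assume that
$$
\mathbb P\{z\le x^{\rm T}\beta^*(\tau)\mid x\}=\tau,\qquad \tau\in[\tau_L,\tau_U]. \tag{1}
$$
The censoring time $C$ is independent of $z$ given $x$. We observe $n$ independent copies of $(y,\Delta,x)$, where $y=z\wedge C$ and $\Delta=1(z\le C)$. As in [10], we assume $\mathbb P\{y\le x^{\rm T}\beta^*(\tau_L),\Delta=0\}=0$. These assumptions are in force in Sections 2–4.

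### 2.1. The martingale-based estimator

Define
$$
\widehat N(b)=\frac1n\sum_{i=1}^n\Delta_i1(y_i\le x_i^{\rm T}b)x_i,\qquad
\widehat Y(b)=\frac1n\sum_{i=1}^n1(y_i\ge x_i^{\rm T}b)x_i,
$$
with expectations $N(b)$ and $Y(b)$. With $H(\tau)=-\log(1-\tau)$, the martingale identity of [13] takes the following form; see [10, Section 2.1]:
$$
N(\beta^*(\tau))=\tau_L\mathbb Ex+\int_{\tau_L}^{\tau}Y(\beta^*(v))\,dH(v). \tag{2}
$$

Fix a grid $\tau_L=\tau_0<\dots<\tau_m=\tau_U$. Put $\beta_k^*=\beta^*(\tau_k)$, $u_k=H(\tau_k)-H(\tau_0)$ and $w_k=u_{k+1}-u_k$. The vector $\widehat N(b)$ is a subgradient of $\widehat\Phi(b)=n^{-1}\sum_i\Delta_i(x_i^{\rm T}b-y_i)_+$. A *solution path* is any sequence satisfying
$$
\widehat\beta_k\in\arg\min_b\big\{\widehat\Phi(b)-\widehat c_k^{\rm T}b+\lambda_k\|b\|_1\big\},\qquad
\widehat c_k=\tau_0\bar x+\sum_{j<k}w_j\widehat Y(\widehat\beta_j), \tag{3}
$$
where $\bar x$ is the sample mean.

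The *unpenalized case*, $\lambda_k=0$, is the Peng–Huang estimator. There we set $s=p$. In the *penalized case* of Section 4, $s$ is a bound on the sparsity. In both cases, write
$$
\ell=\log(np),\qquad \sigma_n=\sqrt{s\ell/n},\qquad \epsilon_n=\sigma_n^2\sqrt{\log n}.
$$
The statistical error will be $O(\sigma_n)$ and the computational error $O(\epsilon_n)$.

### 2.2. Evaluating all levels in one pass

Bisect $[0,u_m]$ repeatedly, for $D=\lceil\log_2(1/\epsilon_n)\rceil$ generations. A *cell* is an interval of any generation that contains some $u_k$. A *leaf* is a cell of generation $D$. Let $[k]$ be the smallest index $j$ such that $u_j$ lies in the same leaf as $u_k$, and let $\mathcal K$ be the set of these indices. The algorithm stores vectors only for $k\in\mathcal K$. A stored vector with any other subscript $k$ means the one with subscript $[k]$.

**Algorithm 1** (One pass). The input is a family $(b_k)_{k\in\mathcal K}$ and a number $A=A_0\sqrt{\log n}$.

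1. For each cell $I$, let $b_I$ be the first $b_k$ with $u_k\in I$. Compute $\rho_I=\max_{u_k\in I}\|b_k-b_I\|$, and set $N_I=Y_I=0$.
2. Send each observation $i$ to the root. At a cell $I$, compute $r=y_i-x_i^{\rm T}b_I$.
   - If $I$ is a leaf or $|r|>A\rho_I$, add $\Delta_i1(r\le0)x_i/n$ to $N_I$ and $1(r\ge0)x_i/n$ to $Y_I$.
   - Otherwise, send the observation to every child cell of $I$.
3. Return $\widetilde N_k=\sum_{I\ni u_k}N_I$ and $\widetilde Y_k=\sum_{I\ni u_k}Y_I$.

Step 2 may assign the wrong sign to a residual. Excluding this by the Cauchy–Schwarz inequality would require $A$ of order $\sqrt p$, and the cost bound would grow by that factor. We will show that the mistakes have total effect $O(\epsilon_n)$.

### 2.3. A simultaneous iteration

Let $b^0$ be the starting value of Appendix A, and let $\Pi$ be the projection onto the ball of radius $R$ about $b^0$. Let $S(v,\lambda)$ denote coordinatewise soft thresholding at $\lambda$. Start from $b_k^0=b^0$ for all $k$. At iteration $t$, apply Algorithm 1 to $(b_k^t)$ and set, for $k\in\mathcal K$,
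$$
v_k^t=b_k^t-\eta\Big\{\widetilde N_k^t-\tau_0\bar x-\sum_{j<k}w_j\widetilde Y_j^t\Big\},\qquad
b_k^{t+1}=\Pi\,S(v_k^t,\eta\lambda_k+\mu_t). \tag{4}
$$
In the unpenalized case $\mu_t=0$, so no thresholding occurs. In the penalized case $\mu_t=\gamma^t/\sqrt s$. The output is $\widetilde\beta_k=b_k^{t_n}$, where $t_n=\lceil\log n/\log(1/\gamma)\rceil$.

We call $A_0$, $R$, $\eta$, $\gamma\in(0,1)$ and the parameters of Appendix A the *tuning constants*.

## 3. Theoretical Analysis

### 3.1. Regularity conditions

**Condition 3.1** (Random design). For some $\upsilon\ge1$ and all unit vectors $v$,
$$
\mathbb E\exp\{(x^{\rm T}v)^2/\upsilon^2\}\le2,\qquad \mathbb E(x^{\rm T}v)^2\ge\upsilon^{-2}.
$$

**Condition 3.2** (Conditional densities). Almost surely, $y$ has a conditional density bounded by $\bar f$. The density $g(t\mid x)\le\bar f$ of $G(t\mid x)=\mathbb P(y\le t,\Delta=1\mid x)$ is at least $\underline g>0$ whenever $|t-x^{\rm T}\beta^*(\tau)|\le1/2$ for some $\tau\in[\tau_L,\tau_U]$.

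**Condition 3.3** (Grid size and scale). For a constant $c_1\ge1$,
$$
m\le c_1n,\qquad \max_k(\tau_{k+1}-\tau_k)\le c_1\sigma_n,\qquad \|\beta_0^*\|\le c_1n.
$$

Condition 3.2 is weaker than the density condition of [10], which also requires Lipschitz densities. Condition 3.3 admits all grids allowed there. Condition 3.1 is a different restriction from theirs: they use bounded covariates and low-order moments, and allow an ill-conditioned design.

All constants below, including the tuning constants, depend only on $(\upsilon,\bar f,\underline g,c_1,\tau_L,\tau_U)$. As in [10], they include a Grönwall factor and may be large.

### 3.2. Uniform accuracy and running time

**Theorem 3.1** (Nearly linear time). *Assume Conditions 3.1–3.3 in the unpenalized case. There are tuning constants and constants $C_0,C_1$ such that, if $n\ge C_0p\ell\log n$, the following hold with probability at least $1-C_1n^{-2}$.*

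*(i) Solution paths exist, and every solution path satisfies*
$$
\max_{0\le k\le m}\|\widetilde\beta_k-\widehat\beta_k\|\le C_1\epsilon_n\asymp\frac{p\log^{3/2}n}{n},\qquad
\max_{0\le k\le m}\|\widetilde\beta_k-\beta_k^*\|\le C_1\sigma_n .
$$

*(ii) The algorithm, including its initialization, uses $O(np\log^{5/2}n)$ operations and $O(\log n)$ passes over the data. It has depth $O(\ell^3)$.*

The bound in (ii) does not involve $m$. Within a pass, observations are handled separately and only their sums are kept. Data held on several machines therefore require $O(\log n)$ rounds of communication.

**Remark 3.1.** Without censoring, replace $\widehat Y$ by the constant $\bar x$ and $H$ by the identity. Then (2) remains true, and (3) defines ordinary or $\ell_1$-penalized regression quantiles. A constant $\widehat Y$ has every property used in the proofs, so the results of Sections 3 and 4 hold for these processes as well.

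### 3.3. Bootstrap replicates and exact solutions

The Rademacher bootstrap of [10] weights the observations by independent variables that equal $0$ or $2$ with equal probabilities. In the unpenalized case, a replicate of (3) is therefore the estimator computed from the retained observations.

**Corollary 3.1** (Bootstrap). *Assume the conditions of Theorem 3.1, with suitably enlarged constants, and run the algorithm on each of $B$ Rademacher bootstrap samples. With probability $1-O(Bn^{-2})$, each output is within $O(\epsilon_n)$ of the exact replicate at all levels, and the total cost is $O(Bnp\log^{5/2}n)$.*

If $p\log^{3/2}n=o(\sqrt n)$, the computational errors are $o_{\mathbb P}(n^{-1/2})$. Any root-$n$ limit theorem for the exact estimator or its bootstrap then applies to the computed versions.

**Theorem 3.2** (Exact solutions). *Assume the conditions of Theorem 3.1. On the same event, after $O(np^{3/2}\log^{3/2}n)$ further operations, an exact solution path can be obtained by solving $m+1$ programs of the form (3) in order. Each involves only $O(p^{3/2}\log^2n)$ observations. For fixed $p$, the total cost is $n(\log n)^{O(1)}$.*

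## 4. Regularized Censored Quantile Regression

Now let $p$ be possibly much larger than $n$. Suppose that $\|\beta_k^*\|_0\le s$ for all $k$, where $1\le s\le p$ is known. The supports may vary with $k$. Following [10], take increasing penalties
$$
\lambda_k=a(1+u_k)\sqrt{\ell/n}. \tag{5}
$$
Then (3) is the penalized estimator of [10] with bandwidth zero, a recursion of the type introduced in [21].

**Theorem 4.1** (Sparse process). *Assume Conditions 3.1–3.3 and $\max_k\|\beta_k^*\|_0\le s$. There is a constant $a_0$ such that, for each fixed $a\ge a_0$ in (5), the following holds with constants that may also depend on $a$. If $n\ge C_0s\log(np)\log n$, then with probability at least $1-C_1n^{-2}$ solution paths exist, and every solution path satisfies*
$$
\max_k\|\widetilde\beta_k-\widehat\beta_k\|\le C_1\frac{s\log(np)\sqrt{\log n}}{n},\qquad
\max_k\|\widetilde\beta_k-\beta_k^*\|\le C_1\sqrt{\frac{s\log(np)}n}.
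$$
*On this event, all iterates have $O(s)$ nonzero coordinates and the cost bounds of Theorem 3.1(ii) hold.*

The second bound is a by-product of the analysis. For the smoothed estimator, [10] proves the rate $\sqrt{s\log(p)/n}$ when $n\gtrsim s^3\log p$, under a different design condition.

## 5. Lower Bounds

We first show that the data must essentially be read. Related bounds for regression with limited access to attributes appear in [9]. Consider uncensored data with $x=(1,x_-^{\rm T})^{\rm T}$ and $z=\theta^{\rm T}x_-+\varepsilon$. Here $x_-$ has independent Rademacher coordinates, $\varepsilon$ is an independent standard logistic variable, and $\|\theta\|\le1$. Conditions 3.1 and 3.2 hold uniformly in $\theta$.

**Theorem 5.1** (Reading the data). *In this model with $p\ge2$, let $\widehat\theta$ be produced by a possibly randomized algorithm that adaptively reads at most $Q$ of the numbers $y_i,x_{ij}$. Then*
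$$
\sup_{\|\theta\|\le1}\mathbb E\|\widehat\theta-\theta\|^2\ge\frac{(p-1)^2}{36Q+\pi^2(p-1)^2}.
$$

After the slopes are projected onto the unit ball, the guarantee in Theorem 3.1(i) gives mean squared error $O(p\log(n)/n)$. Any algorithm with that guarantee therefore needs $Q\gtrsim np/\log n$. Thus Theorem 3.1 is optimal up to a factor $\log^{7/2}n$.

The next result shows that distributional assumptions are needed. The *orthogonal vectors problem* asks whether two lists of $V$ vectors in $\{0,1\}^q$ contain an orthogonal pair, one vector from each list. The *orthogonal vectors hypothesis* states that it cannot be solved in time $V^{2-\delta}q^{O(1)}$ for any $\delta>0$. This follows from the strong exponential time hypothesis [18].

**Theorem 5.2** (Arbitrary data). *Consider unpenalized instances of (3) with $m=\sqrt n$, $\max_kw_k\le1/m$ and all data entries in $[-2,2]$, for which solution paths exist. Suppose that, for some $\delta>0$, an algorithm runs in time $n^{3/2-\delta}p^{O(1)}$ and always returns vectors within $1/(30\sqrt n)$ of a solution path at all levels. Then the orthogonal vectors hypothesis is false.*

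## APPENDIX A: THE STARTING VALUE

Let $d=\min(p,Ks)$ for an integer tuning constant $K$. The map $\mathrm{top}_d$ keeps the $d$ coordinates of largest absolute value and sets the others to zero. In the unpenalized case it is the identity.

**Algorithm 2** (Initialization). The tuning constants are $\alpha>0$ and $\gamma_0\in(0,1)$.

1. Set $b=0$ and $r=c_1n$.
2. While $r\ge2$, replace $b$ by $\mathrm{top}_d[b-\alpha r\{\widehat N(b)-\tau_0\bar x\}]$, and then $r$ by $\gamma_0r$.
3. Return $b^0=\mathrm{top}_s(b)$.

## APPENDIX B: PROOFS OF THE RESULTS IN SECTIONS 3 AND 4

We treat the two cases together. Let $S_k$ be the support of $\beta_k^*$ in the penalized case, and $\{1,\dots,p\}$ otherwise. Put
$$
\mathcal S=\{b:\|b\|_0\le d\},\qquad |v|_d=\max_{|T|\le d}\|v_T\|,\qquad \nu=d\ell/n,\qquad \omega=\nu\sqrt{\log n}.
$$
We write $O_d(r)$ for a vector $v$ with $|v|_d\lesssim r$. Such a vector satisfies $\|v_T\|\lesssim r$ whenever $|T|\le3d$. We will use the following counting bound:
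$$
\text{if $h$ coordinates of $v$ have absolute value at least $r$, then }\min(h,d)\le|v|_d^2/r^2. \tag{B.1}
$$

Until $K$ is fixed in Step 2 of Section B.2, no hidden constant depends on $K$. The constant $C_0\ge K^2$ is chosen last. Hence
$$
\nu\le\omega\le\sigma_n,\qquad \epsilon_n\le\omega\le K\epsilon_n,
$$
and $\sigma_n$ is as small as we wish.

### B.1. Technical lemmas

Define $J(b,b')=\int_0^1\mathbb E[g(x^{\rm T}\{b'+t(b-b')\}\mid x)\,xx^{\rm T}]\,dt$, so that $N(b)-N(b')=J(b,b')(b-b')$.

**Lemma B.1** (Population maps). *Let $L=\bar f\upsilon^2$. Then $0\preceq J(b,b')\preceq L\mathbf I$, the map $Y$ is $L$-Lipschitz, and $\|\beta^*(\tau)-\beta^*(\tau')\|\lesssim|\tau-\tau'|$. There are $\kappa>0$ and $r_0\in(0,1]$ such that*
$$
J(b,b')\succeq\kappa\min(1,r_0/\|b-b'\|)\,\mathbf I\qquad\text{whenever }\min_k\|b'-\beta_k^*\|\le r_0.
$$

**Lemma B.2** (Uniform sample bounds). *For suitable constants $A_0$ and $a_0$, the following hold simultaneously with probability $1-O(n^{-2})$.*

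*(i) For every unit vector $v$ with $\|v\|_0\le2d$ and every nonempty set $E$ of observations,*
$$
\sum_{i\in E}(x_i^{\rm T}v)^2\lesssim d\ell+|E|\log(en/|E|).
$$
*Moreover, at most $d\ell/\log n$ observations satisfy $|x_i^{\rm T}v|>A$.*

*(ii) For $b\in\mathcal S$ and $r\ge0$, we have $\#\{i:|y_i-x_i^{\rm T}b|\le r\}\lesssim n(r+\nu)$.*

*(iii) For $b,b'\in\mathcal S$ and $r=\|b-b'\|$,*
$$
\widehat N(b)-\widehat N(b')=J(b,b')(b-b')+O_d\big(\sqrt{\nu(r\wedge1)}+\omega\big),\qquad
\widehat Y(b)-\widehat Y(b')=O_d(r+\omega).
$$

*(iv) For $b\in\mathcal S$, the set $\partial\widehat\Phi(b)$ has dimension at most $\|b\|_0$, and each of its elements is $\widehat N(b)+O_d(\omega)$.*

*(v) For every $k$, there is a vector $Z_k$ with $\|Z_k\|_\infty\le(a_0/2)(1+u_k)\sqrt{\ell/n}$ such that*
$$
\widehat N(\beta_k^*)-\tau_0\bar x-\sum_{j<k}w_j\widehat Y(\beta_j^*)=Z_k+O_d(\sigma_n).
$$

The rest of this appendix is deterministic on this event. In particular, the iterates may depend on the data in any way. By (i) and the Cauchy–Schwarz inequality, if $|\alpha_i|\le1$ for all $i$, then
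$$
\frac1n\sum_{i\in E}\alpha_ix_i\ \text{ is }O_d(1)\text{ for every }E,\text{ and is }O_d(\omega)\text{ if }|E|\lesssim d\ell. \tag{B.2}
$$

**Lemma B.3** (The exact path). *For sufficiently large $K$, every program in (3) has a minimizer, whichever earlier minimizers were chosen. Every solution path lies in $\mathcal S$ and satisfies*
$$
\|\widehat\beta_k-\beta_k^*\|\lesssim\sigma_n,\qquad\|\widehat\beta_k\|_0\lesssim s,\qquad
\xi-\widehat c_k=Z_k+O_d(\sigma_n)\ \text{ for all }\xi\in\partial\widehat\Phi(\widehat\beta_k).
$$

**Lemma B.4** (One pass). *If all $b_k\in\mathcal S$, Algorithm 1 returns $\widetilde N_k=\widehat N(b_k)+O_d(\omega)$ and $\widetilde Y_k=\widehat Y(b_k)+O_d(\omega)$. The number of visits of observations to cells is $O\{n+n\sum_I(A\rho_I+\nu)\}$.*

**Lemma B.5** (Initialization). *For suitable $\alpha,\gamma_0$ and sufficiently large $K$, we have $\|b^0-\beta_0^*\|\le4$.*

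### B.2. Proof of Theorems 3.1 and 4.1

By Lemmas B.1 and B.5, there is a constant $R$ with $\max_k\|b^0-\beta_k^*\|\le R-1$. Fix any solution path. By Lemma B.3, we may assume $\|\widehat\beta_k-\beta_k^*\|\le r_0/2$, so that $\Pi\widehat\beta_k=\widehat\beta_k$. Set
$$
\eta=1/L,\qquad c=\eta\kappa r_0/(8R),\qquad\gamma=1-c.
$$
Lemma B.1 gives $\|\mathbf I-\eta J(b,b')\|_{\rm op}\le1$ for all $b,b'$. It also gives
$$
\|\mathbf I-\eta J(b,b')\|_{\rm op}\le1-4c\quad\text{if }\|b-b'\|\le2R\text{ and }\min_k\|b'-\beta_k^*\|\le r_0. \tag{B.3}
$$

By optimality in (3), there is $\xi_k\in\partial\widehat\Phi(\widehat\beta_k)$ such that
$$
\widehat\beta_k=S(\widehat v_k,\eta\lambda_k),\qquad\text{where }\widehat v_k=\widehat\beta_k-\eta(\xi_k-\widehat c_k).
$$
For all $0\le k\le m$, put $e_k^t=\|b_k^t-\widehat\beta_k\|\le2R$.

**Step 1** (Contraction). Suppose that all $b_k^t\in\mathcal S$. Lemma B.4 and Lemma B.2(iii)–(iv) give
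$$
\widetilde N_k^t-\xi_k=J(b_k^t,\widehat\beta_k)(b_k^t-\widehat\beta_k)+O_d\big(\sqrt{\nu e_k^t}+\omega\big),\qquad
\widetilde Y_j^t-\widehat Y(\widehat\beta_j)=O_d(e_j^t+\omega).
$$
The sum defining $v_k^t=v_{[k]}^t$ omits the indices $[k]\le j<k$. Their weights total at most $u_m\epsilon_n$, so by (B.2) they contribute $O_d(\omega)$. Consequently,
$$
v_k^t-\widehat v_k=\{\mathbf I-\eta J(b_k^t,\widehat\beta_k)\}(b_k^t-\widehat\beta_k)+O_d\Big(\sqrt{\nu e_k^t}+\sum_{j<k}w_je_j^t+\omega\Big).
$$
Any constant multiple of $\sqrt{\nu e_k^t}$ is at most $ce_k^t+O(\nu)$. Thus, by (B.3), there is a constant $C_2$ such that for $|T|\le2d$,
$$
\|(v_k^t-\widehat v_k)_T\|\le(1-3c)e_k^t+C_2\sum_{j<k}w_je_j^t+C_2\omega.
$$
Let $\vartheta=C_2/c$ and $\mathcal E_t=\max_k\exp(-\vartheta u_k)e_k^t$. Since $\sum_{j<k}w_j\exp(\vartheta u_j)\le\exp(\vartheta u_k)/\vartheta$, we obtain
$$
\|(v_k^t-\widehat v_k)_T\|\le\exp(\vartheta u_k)\{(1-2c)\mathcal E_t+C_2\omega\}. \tag{B.4}
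$$

Write $\bar b_k=S(v_k^t,\eta\lambda_{[k]}+\mu_t)$, and suppose for now that all $\bar b_k\in\mathcal S$. The vector $S(\widehat v_k,\eta\lambda_k+\mu_t)$ is supported within the support of $\widehat\beta_k$. Its distance from $\widehat\beta_k$ is at most $\|\widehat\beta_k\|_0^{1/2}\mu_t\lesssim\gamma^t$.

Soft thresholding is coordinatewise 1-Lipschitz in each argument. Taking $T$ to be the union of the supports of $\bar b_k$ and $\widehat\beta_k$ therefore gives
$$
\|\bar b_k-\widehat\beta_k\|\le\|(v_k^t-\widehat v_k)_T\|+\sqrt{2d}\,\eta|\lambda_k-\lambda_{[k]}|+O(\gamma^t).
$$
The middle term is $O(\sqrt\nu\,\epsilon_n)=O(\omega)$. Since $\Pi$ is non-expansive, there is a constant $C_3$ such that
$$
\mathcal E_{t+1}\le(1-2c)\mathcal E_t+C_3(\gamma^t+\omega). \tag{B.5}
$$

**Step 2** (Sparsity and convergence). Let $C_4=\max(R,C_3/c)$. We prove by induction that
$$
b_k^t\in\mathcal S\ \text{ for all }k,\qquad \mathcal E_t\le C_4(\gamma^t+\omega). \tag{B.6}
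$$
This holds at $t=0$. Assume it holds at $t$. We first check that $\bar b_k$ and $b_k^{t+1}$ belong to $\mathcal S$. This is trivial if $d=p$, so consider the penalized case with $d=Ks$ and $k\in\mathcal K$.

By Lemma B.3, $\widehat v_k=\beta_k^*-\eta Z_k+O_d(\sigma_n)$. Together with (B.4), this yields
$$
v_k^t-\beta_k^*+\eta Z_k=O_d(\gamma^t+\sigma_n).
$$
Recall that $\|Z_k\|_\infty\le\lambda_k/2$. If $\bar b_k$ has a nonzero coordinate outside $S_k$, the same coordinate on the left side therefore has absolute value at least
$$
\eta\lambda_k/2+\mu_t\gtrsim(\sigma_n+\gamma^t)/\sqrt s.
$$
By (B.1), the number $h$ of such coordinates satisfies $\min(h,d)\le C_5s$, where $C_5$ does not depend on $K$.

Now fix $K\ge C_5+2$, large enough also for Lemmas B.3 and B.5. Then $\|\bar b_k\|_0\le(C_5+1)s$. Projection adds at most the $s$ coordinates in the support of $b^0$. Hence both vectors lie in $\mathcal S$, and (B.5) applies:
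$$
\mathcal E_{t+1}\le(1-c)C_4(\gamma^t+\omega)\le C_4(\gamma^{t+1}+\omega).
$$
This proves (B.6). Since $\gamma^{t_n}\le1/n$ and $\omega\le K\epsilon_n$, the accuracy claims follow from (B.6) and Lemma B.3.

**Step 3** (Regularity across levels). Fix $j,k\in\mathcal K$ and put $\delta_t=\|b_k^t-b_j^t\|$, so that $\delta_0=0$. Lemma B.4, Lemma B.2(iii) and (B.2) give
$$
v_k^t-v_j^t=\{\mathbf I-\eta J(b_k^t,b_j^t)\}(b_k^t-b_j^t)+O_d\big(\sqrt{\nu\delta_t}+|u_k-u_j|+\omega\big).
$$
Both thresholded vectors lie in $\mathcal S$, and $\sqrt d\,|\lambda_k-\lambda_j|\lesssim|u_k-u_j|$. Arguing as in Step 1,
$$
\delta_{t+1}\le\big\{\|\mathbf I-\eta J(b_k^t,b_j^t)\|_{\rm op}+c\big\}\delta_t+O(|u_k-u_j|+\omega).
$$
The factor in braces never exceeds $1+c$. By (B.6), there is a constant $t_0$ such that $\|b_j^t-\beta_j^*\|\le r_0$ for all $t\ge t_0$. From then on, (B.3) bounds the factor by $1-3c$. Hence, uniformly in $t$,
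$$
\|b_k^t-b_j^t\|\lesssim|u_k-u_j|+\epsilon_n. \tag{B.7}
$$

**Step 4** (Cost). By (B.7), $\rho_I\lesssim|I|+\epsilon_n$, where $|I|$ is the length of $I$. There are at most $4/\epsilon_n$ cells, with total length at most $(D+1)u_m$. Thus $\sum_I(\rho_I+\nu)\lesssim\log n$.

By Lemma B.4, each pass makes $O(n\log^{3/2}n)$ visits, and each visit costs $O(p)$. The radii, the sums over cells and the update (4) cost $O(|\mathcal K|Dp)=O(np\log n)$. There are $O(\log n)$ iterations. Algorithm 2 has $O(\log n)$ steps, each costing $O(np+p\log p)=O(np)$. The total is $O(np\log^{5/2}n)$.

For the depth, process the cells one generation at a time. Inner products, the splitting of lists by prefix sums, and vector sums have depth $O(\ell)$. A pass thus has depth $O(\ell\log n)$. The sums in (4) are also prefix sums, and sorting in Algorithm 2 has depth $O(\ell^2)$. The total depth is $O(\ell^3)$. ∎

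### B.3. Proof of Corollary 3.1

A bootstrap sample retains at least $n/3$ observations with probability at least $1-\exp(-n/18)$. Given the weights, these observations are independent copies of $(y,\Delta,x)$. They satisfy Condition 3.3 with $3c_1$ in place of $c_1$. Apply Theorem 3.1 and a union bound. ∎

### B.4. Proof of Theorem 3.2

Let $\Gamma=C_1\epsilon_n$ and $\zeta=\max_i\|x_i\|$. Lemma B.2(i) gives $1\le\zeta\lesssim\sqrt{p\log n}$. Run Algorithm 1 on $(\widetilde\beta_k)$ with a stricter rule: an observation is added to the sums at $I$ only if $|r|>\zeta(\rho_I+2\Gamma)$. Observations that fail this test at a leaf are stored in a list for that leaf.

By Lemma B.2(ii) and (B.7), there are $O(n\zeta\log n)$ visits. Each list has $O\{n(\zeta\Gamma+\nu)\}=O(p^{3/2}\log^2n)$ members.

Fix $k$. Every observation outside the list of its leaf has a residual of known, constant sign on the ball of radius $2\Gamma$ about $\widetilde\beta_k$. Replace its term in $\widehat\Phi$ by the affine function that it equals there. The stored sums give the resulting linear term. The reduced objective is convex and agrees with the original one on this ball.

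All original minimizers lie within $\Gamma$ of $\widetilde\beta_k$. They are therefore local, and hence global, minimizers of the reduced objective. If a reduced minimizer lay farther than $\Gamma$ from $\widetilde\beta_k$, convexity would give one at a distance in $(\Gamma,2\Gamma]$. That point would minimize the original objective, which is impossible. So the two sets of minimizers coincide.

The list and the stored sums also determine $\widehat Y(\widehat\beta_k)$, and hence $\widehat c_{k+1}$. Finally, the set of minimizers is a bounded polyhedron, so some minimizer is determined by interpolating $p$ listed observations. For fixed $p$, enumerating these candidates costs $(\log n)^{O(1)}$ per level. ∎

## APPENDIX C: PROOFS OF THE RESULTS IN SECTION 5

### C.1. Proof of Theorem 5.1

We bound a Bayes risk, so we may condition on the random seed. Let $f$ be the logistic density and $\psi=-f'/f$. Then $|\psi|\le1$ and $|f''|\le f$.

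The likelihood of the entries read is the product over rows of their marginal likelihoods. Its score is $\sum_iU_i$, where
$$
U_i=\mathbb E\{x_{i,-}\psi(\varepsilon_i)\mid\text{entries read}\}.
$$
As reading proceeds, each $U_i$ is a martingale starting at zero. A single query changes at most one of them, so they are orthogonal.

If $y_i$ is unread, then $U_i=0$. Otherwise, each coordinate of $U_i$ is at most one in absolute value. For an unread covariate $j$, condition further on all other entries of the row. The conditional expectation of that coordinate has the form
$$
\frac{f'(t+\theta_j)-f'(t-\theta_j)}{f(t+\theta_j)+f(t-\theta_j)}.
$$
Since $|f''|\le f$, $|f'|\le f$ and $|\theta_j|\le1$, its absolute value is at most $2e|\theta_j|\le6|\theta_j|$. Hence $\|U_i\|^2$ is at most $36$ times the number of entries read in row $i$. The Fisher information therefore has trace at most $36Q$.

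The van Trees inequality [7] bounds the Bayes risk below by $(p-1)^2$ divided by the sum of the expected information trace and the information trace of the prior. Give the coordinates of $\theta$ independent densities $r^{-1}\cos^2\{\pi t/(2r)\}$ on $[-r,r]$, with $r=(p-1)^{-1/2}$. This prior lies in the unit ball and has information trace $\pi^2(p-1)^2$. ∎

### C.2. Proof of Theorem 5.2

We may assume $\delta\le1/2$ and $V\ge2$. Let the first list be $a_1,\dots,a_V$, and put
$$
p=q+2,\qquad h=\lceil\sqrt V\rceil,\qquad m=8ph,\qquad M=mh\ge pV.
$$
Split the second list into at most $\sqrt V$ blocks of length $m$, repeating vectors if necessary. We build one instance for each block $a_0',\dots,a_{m-1}'$. Set $a_m'=0$.

*The data.* The vectors $\phi_0=(1,0,0)$, $\phi_*=(1,1,0)$ and $\phi_j=(1,0,\mathbf e_j)$, $1\le j\le q$, form a basis of $\mathbb R^p$. For each $i\le V$, create a censored *probe* with $y=1/2$ and
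$$
x=(1,2,a_i)=-(1+\|a_i\|_1)\phi_0+2\phi_*+\sum_ja_{ij}\phi_j.
$$
Any set of probes has total coefficient in $[-M,M]$ on each basis vector $\phi$. Let $P_\phi$ be this total for all probes.

At $x=\phi$, place $M-P_\phi$ censored observations with $y=-1$. Also place there $7M$ uncensored observations with distinct responses in $(0,10m)$. Then $\sum_ix_i=8M\sum_\phi\phi$, and $n=8pM=m^2$.

For $0\le k\le m$, let $n_k=2M+kh$. Choose the uncensored response of rank $n_k$ to be
$$
4k+4\ \text{ at }\phi_0,\qquad 2k+2\ \text{ at }\phi_*,\qquad 4k+4+a_{kj}'\ \text{ at }\phi_j.
$$
At $\phi_*$, let the response of rank $n_k+1$ be $2k+3$. Fill the other ranks with evenly spaced values. Specify the grid by
$$
\tau_0=\frac{2M-1/(4m)}{8M},\qquad w_k=\frac h{7M-n_k+1}\in\Big[\frac1{6m},\frac1{4m}\Big].
$$
All inputs are rationals with $O(\log n)$ bits.

*The solution path.* Write $n\widehat c_k=\sum_\phi R_{k\phi}\phi$. Program (3) separates over the fitted values $t=\phi^{\rm T}b$. Each part minimizes $\sum_i(t-y_i)_+-R_{k\phi}t$, where the sum is over the uncensored observations at $\phi$.

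If $0<R_{k\phi}<7M$, minimizers exist and none is below the response of rank $\lceil R_{k\phi}\rceil$. That response is the unique minimizer when $R_{k\phi}$ is not an integer. Since $\sum_kw_k\le1/4$, induction shows that observations with $y=-1$ never contribute to $\widehat Y(\widehat\beta_k)$, and that $R_{k\phi}-R_{0\phi}\in[-M/4,2M]$. Thus solution paths exist.

Suppose that no probe has contributed to $\widehat Y$ before level $k$. The choice of $w_j$ then gives $R_{k\phi}=n_k-1/(4m)$ for all $\phi$, by induction. Hence
$$
\widehat\beta_k=b_k^\circ:=(4k+4,\,-2k-2,\,a_k').
$$
The fitted value of probe $i$ is $a_i^{\rm T}a_k'$. So it contributes to $\widehat Y(\widehat\beta_k)$ exactly when $a_i^{\rm T}a_k'=0$.

If the block has no orthogonal pair, the unique path is therefore $(b_k^\circ)$. Otherwise, let $k<m$ be the first level with such a pair. Then
$$
R_{k+1,\phi_*}\ge n_{k+1}-1/(4m)+2w_k>n_{k+1}.
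$$
It follows that $\phi_*^{\rm T}(\widehat\beta_{k+1}-b_{k+1}^\circ)\ge1$, so $\|\widehat\beta_{k+1}-b_{k+1}^\circ\|\ge1/\sqrt2$.

*Conclusion.* Divide all responses by $10m$. The data now lie in $[-2,2]$, and the separation becomes $1/(10\sqrt2\,m)>2/(30m)$. The assumed algorithm thus decides whether the block contains an orthogonal pair. Since $n=O(q^2V)$, treating all blocks takes time $\sqrt V\cdot V^{3/2-\delta}q^{O(1)}=V^{2-\delta}q^{O(1)}$. ∎

## APPENDIX D: PROOF OF TECHNICAL LEMMAS

### D.1. Proof of Lemma B.1

The bounds involving $L$ follow from the upper density bound and $\mathbb E(x^{\rm T}v)^2\le\upsilon^2\|v\|^2$.

The conditional distribution function of $z$ is continuous, and its increments dominate those of $G$. It is therefore strictly increasing near each quantile in (1). Hence every point between two such quantiles is itself such a quantile. For $\tau<\tau'$, this gives
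$$
0\le\underline g\,x^{\rm T}\{\beta^*(\tau')-\beta^*(\tau)\}\le\tau'-\tau.
$$
The Lipschitz bound on $\beta^*$ follows from Condition 3.1.

For a unit vector $v$ and $\|w\|\le2r_0$,
$$
\mathbb E\{(x^{\rm T}v)^21(|x^{\rm T}w|>1/2)\}\le4\,\mathbb E\{(x^{\rm T}v)^2(x^{\rm T}w)^2\}\lesssim r_0^2.
$$
Choose $r_0$ so that this is at most $\upsilon^{-2}/2$. Then $\mathbb E\{g(x^{\rm T}b\mid x)xx^{\rm T}\}\succeq\kappa\mathbf I$ for all $b$ within $2r_0$ of some $\beta_k^*$, with $\kappa=\underline g/(2\upsilon^2)$. At least a fraction $\min(1,r_0/\|b-b'\|)$ of the segment from $b'$ to $b$ lies in this region. ∎

### D.2. Proof of Lemma B.2

*Part (i).* For fixed $v$ and a set $E$ of size $k$, Markov's inequality gives
$$
\mathbb P\Big\{\sum_{i\in E}(x_i^{\rm T}v)^2>\upsilon^2(k\log2+t)\Big\}\le e^{-t}.
$$
Take $1/2$-nets of the unit spheres of the coordinate subspaces of dimension $\min(2d,p)$. Together they have at most $(5p)^{2d}$ points. Passing from the nets to the spheres costs a factor four. A union bound with $t=k\log(en/k)+2d\log(5p)+3\log n$ proves the first claim, with some constant $C'\ge\upsilon^2$.

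Choose $A_0$ so that $A^2\ge2C'\log(en)$, and let $E_v=\{i:|x_i^{\rm T}v|>A\}$. Then $A^2|E_v|\le C'd\ell+A^2|E_v|/2$. Consequently,
$$
|E_v|\le d\ell/\log(en),\qquad\sum_{i\in E_v}(x_i^{\rm T}v)^2\lesssim d\ell. \tag{D.1}
$$

*Parts (ii) and (iii).* We use the relative deviation inequalities of Vapnik and Chervonenkis; see [4, Section 5]. Let $\mathbb P_n$ be the empirical measure. If a class of sets has at most $\mathcal N$ traces on any $2n$ points, they imply that with probability at least $1-\delta$ every member $B$ satisfies
$$
|\mathbb P_nB-\mathbb PB|\lesssim\sqrt{\chi\,\mathbb PB}+\chi,\qquad\chi=\log(8\mathcal N/\delta)/n. \tag{D.2}
$$
Consider intersections of up to three open or closed half-spaces in $(x,y)$, each involving at most $d$ coordinates of $x$. Include also their intersections with $\{\Delta=1\}$. By Sauer's lemma, $\log\mathcal N\lesssim d\ell$. With $\delta=n^{-2}$ we therefore have $\chi\lesssim\nu$. Part (ii) follows because the slab has probability at most $2\bar fr$.

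For (iii), take a unit vector $v\in\mathcal S$ and write
$$
x^{\rm T}v=\int_0^\infty\{1(x^{\rm T}v>t)-1(-x^{\rm T}v>t)\}\,dt.
$$
Then $v^{\rm T}\{(\widehat N-N)(b)-(\widehat N-N)(b')\}$ is a signed sum of four integrals $\int_0^\infty(\mathbb P_n-\mathbb P)B_t\,dt$. Up to exchanging $b$ and $b'$, the sets are
$$
B_t=\{\Delta=1,\ \pm x^{\rm T}v>t,\ x^{\rm T}b'<y\le x^{\rm T}b\}.
$$
Their probability is bounded both by $\mathbb P(|x^{\rm T}v|>t)$ and by $\bar f\,\mathbb E\{|x^{\rm T}(b-b')|1(|x^{\rm T}v|>t)\}$. Hence
$$
\mathbb PB_t\lesssim(r\wedge1)\exp\{-t^2/(2\upsilon^2)\}.
$$
By (D.2), the range $t\le A$ contributes $O\{\sqrt{\nu(r\wedge1)}+A\nu\}$. On $t>A$, the population part is $O(1/n)$. By (D.1), the empirical part is at most $(nA)^{-1}\sum_{i\in E_v}(x_i^{\rm T}v)^2\lesssim\nu$. This proves the claim for $\widehat N$.

The same argument applies to $\widehat Y-Y$. Combine it with the Lipschitz continuity of $Y$ and $\sqrt{\nu r}\le r+\nu$.

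*Part (iv).* Given the covariates, the responses have a joint density. Almost surely, therefore, no vector $b$ interpolates more than $\|b\|_0$ observations. The elements of $\partial\widehat\Phi(b)$ are
$$
\widehat N(b)-\frac1n\sum_{i:\,y_i=x_i^{\rm T}b}\alpha_i\Delta_ix_i,\qquad\alpha_i\in[0,1].
$$
This gives the dimension bound, and (B.2) gives the other claim.

*Part (v).* Let $Z_k$ be the left side minus its expectation. By (2), Lemma B.1 and Condition 3.3, this expectation has Euclidean norm $O(\sigma_n)$. Each summand is $x_i$ times a scalar of absolute value at most $1+u_k$. The sub-Gaussian tail bound and a union bound over $p(m+1)$ coordinates finish the proof. ∎

### D.3. Proof of Lemma B.3

We use induction on $k$. Suppose that the earlier solutions lie in $\mathcal S$, and put
$$
B_k=\sigma_n+\sum_{j<k}w_j\|\widehat\beta_j-\beta_j^*\|.
$$
Let $b\in\mathcal S$, $r=\|b-\beta_k^*\|$ and $\xi\in\partial\widehat\Phi(b)$. Lemma B.2(iii)–(v) gives
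$$
\xi-\widehat c_k=J(b,\beta_k^*)(b-\beta_k^*)+Z_k+O_d\big(\sqrt{\nu(r\wedge1)}+B_k\big). \tag{D.3}
$$

*Restricted programs.* Restrict (3) to vectors supported in a set $T\supseteq S_k$ with $|T|=d$. Let $\xi'$ be a subgradient of $\|\cdot\|_1$ at such a vector $b$. Coordinates outside $S_k$ contribute nonnegatively to $\langle Z_k+\lambda_k\xi',b-\beta_k^*\rangle$. Those in $S_k$ contribute at least $-O(\sigma_nr)$.

Any constant multiple of $\sqrt{\nu(r\wedge1)}$ is at most $\kappa(r\wedge r_0)/2+O(\nu)$. Lemma B.1 and (D.3) thus give a constant $C'$ such that
$$
\langle\xi-\widehat c_k+\lambda_k\xi',\,b-\beta_k^*\rangle\ge\frac{\kappa r}2\{(r\wedge r_0)-C'B_k\}.
$$
If $C'B_k<r_0$, the objective increases strictly along every ray from $\beta_k^*$ beyond radius $C'B_k$. Restricted minimizers then exist, and all lie within that radius.

Include $\|\widehat\beta_j-\beta_j^*\|\le C'B_j$ for $j<k$ in the induction hypothesis. It gives $B_{j+1}\le(1+C'w_j)B_j$, so $B_k\le\exp(C'u_m)\sigma_n$. Hence $C'B_k<r_0$ when $C_0$ is large. By (D.3), at every restricted minimizer,
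$$
\xi-\widehat c_k=Z_k+O_d(\sigma_n)\qquad\text{for all }\xi\in\partial\widehat\Phi(b). \tag{D.4}
$$
In the unpenalized case $T=\{1,\dots,p\}$, and the induction is complete.

*Sparsity.* In the penalized case we count active coordinates, as in [3]. For $\xi$ as in (D.4), let
$$
T_\xi=\{j:|(\xi-\widehat c_k)_j|\ge\lambda_k\}.
$$
By (D.4), (B.1) and $\|Z_k\|_\infty\le\lambda_k/2$, we have $\min(|T_\xi|,d)\le s_1$ for an integer $s_1\lesssim s$. Take $K$ so large that $Ks\ge s+2s_1+1$. Then $|T_\xi|\le s_1$.

By the optimality conditions, every restricted minimizer is supported in some $T_\xi$. It therefore has at most $s_1$ nonzero coordinates. If $d=p$, this completes the induction. Assume now that $d=Ks<p$.

*Removing the restriction.* Let $b^\dagger$ have the smallest objective value among all restricted minimizers, over all $T$. For each coordinate $j$, define the convex set
$$
\mathcal C_j=\{\xi\in\partial\widehat\Phi(b^\dagger):(\widehat c_k-\xi)_j\in\lambda_k\,\partial|b_j^\dagger|\}.
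$$
Any $s_1+1$ coordinates fit, together with $S_k$ and the support of $b^\dagger$, into a set $T$ of size $d$. Since $b^\dagger$ solves the program restricted to $T$, the corresponding sets $\mathcal C_j$ have a common point.

By Lemma B.2(iv), all the sets $\mathcal C_j$ lie in an affine space of dimension at most $s_1$. Helly's theorem gives a point $\xi$ common to all of them. Thus $b^\dagger$ is an unrestricted minimizer.

Finally, write the objective as
$$
\{\widehat\Phi(b)-\xi^{\rm T}b\}+\{(\xi-\widehat c_k)^{\rm T}b+\lambda_k\|b\|_1\}.
$$
Both terms are minimized at $b^\dagger$. Every unrestricted minimizer therefore minimizes the second term, and so is supported in $T_\xi$. It is then also a restricted minimizer, and all the bounds above apply to it. ∎

### D.4. Proof of Lemma B.4

Fix $k$. Each observation is added at exactly one cell $I$ containing $u_k$. If $I$ is a leaf, then $b_I=b_k$ and the indicators are correct. Otherwise $|y_i-x_i^{\rm T}b_I|>A\rho_I$. In that case the indicators are correct unless
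$$
|x_i^{\rm T}(b_k-b_I)|>A\|b_k-b_I\|.
$$
By Lemma B.2(i), this occurs for at most $d\ell/\log n$ observations in each generation. So $O(d\ell)$ observations are misclassified at level $k$, and (B.2) gives the error bounds.

An observation passes from $I$ to its children only if $|y_i-x_i^{\rm T}b_I|\le A\rho_I$. Lemma B.2(ii) gives the bound on visits. ∎

### D.5. Proof of Lemma B.5

Let $F(b)=\widehat N(b)-\tau_0\bar x$ and $c'=\kappa r_0/2$. For $b\in\mathcal S$, Lemma B.2(iii) and (v) give
$$
F(b)=J(b,\beta_0^*)(b-\beta_0^*)+O_d(\sqrt{\sigma_n}).
$$
For small $\sigma_n$, Lemma B.1 then yields $\langle F(b),b-\beta_0^*\rangle\ge c'\|b-\beta_0^*\|$ whenever $\|b-\beta_0^*\|\ge1$. By (B.2), there is a constant $B\ge2c'$ with $\|F(b)_T\|\le B$ for $|T|\le3d$. Set $\alpha=c'/(2B^2)$.

We show that Algorithm 2 preserves the inequality $\|b-\beta_0^*\|\le r$, which holds initially. Let $v=b-\alpha rF(b)$, and let $T'$ be the set of $d$ coordinates kept from $v$. Let $T$ be the union of $T'$, $S_0$ and the support of $b$. If $\|b-\beta_0^*\|\ge r/2\ge1$, then
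$$
\|(v-\beta_0^*)_T\|^2\le r^2(1-\alpha c'+\alpha^2B^2)=r^2(1-\alpha c'/2).
$$
Otherwise $\|(v-\beta_0^*)_T\|\le r/2+\alpha rB\le3r/4$, and the same bound holds because $\alpha c'\le1/8$.

If $d=p$, nothing is discarded. If $d=Ks<p$, each discarded coordinate in $S_0$ is no larger in absolute value than any coordinate in $T'\setminus S_0$. Hence
$$
\|v_{S_0\setminus T'}\|\le\sqrt{s/(d-s)}\,\|(v-\beta_0^*)_T\|.
$$
In both cases,
$$
\|\mathrm{top}_d(v)-\beta_0^*\|\le\{1+(K-1)^{-1/2}\}(1-\alpha c'/2)^{1/2}\,r.
$$
For large $K$, this is at most $\gamma_0r$ with $\gamma_0=1-\alpha c'/8$. At termination, $\|b-\beta_0^*\|<2$. Since $b^0$ is a best $s$-sparse approximation of $b$, we conclude that $\|b^0-\beta_0^*\|\le2\|b-\beta_0^*\|\le4$. ∎
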